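# A short convergence analysis of a multi-point iterative method under center-Lipschitz conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The local convergence theorem of Argyros and George for the $k$-step Newton method with frozen derivative is given a short proof, built on one inequality valid for every substep. Convergence needs only a center-Lipschitz condition, with constant $L_0$, at a solution where the derivative is invertible. It holds on every open ball about that solution which lies in the domain and has radius at most $2/(5L_0)$. This bound exceeds their radius, and the constant $2/5$ is optimal under these assumptions. Their uniqueness clause needs a correction: it is proved for solutions at distance less than $2/L_0$ that are joined to the given one by a segment in the domain. Their semi-local theorem, with the necessary assumption that the domain contains the ball in question, also receives a short proof, which removes one of its convergence criteria.

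**AMS Subject Classification:** 65J15, 47J25, 49M15.

**Key Words:** Frozen derivative; center-Lipschitz condition; Banach space; local and semi-local convergence.

## 1 Introduction

Throughout, $\mathcal X$ and $\mathcal Y$ are Banach spaces, $\Omega$ is an open subset of $\mathcal X$, and $\mathcal L(\mathcal X,\mathcal Y)$ is the space of bounded linear operators. We write $U(w,d)$ and $\bar U(w,d)$ for the open and closed balls with center $w$ and radius $d$.

A solution $x_*$ of

$$\mathcal H(x)=0, \tag{1.1}$$

where $\mathcal H:\Omega\to\mathcal Y$ is Fréchet differentiable, must usually be found by iteration. Newton's method

$$x_{n+1}=x_n-\mathcal H'(x_n)^{-1}\mathcal H(x_n) \tag{1.2}$$

requires a new derivative at every step. Using each derivative $k\ge1$ times gives the method of Traub [11] and Shamanskii [10]:

$$
\begin{aligned}
v_n^{(0)}&=u_n,\\
v_n^{(i)}&=v_n^{(i-1)}-\mathcal H'(u_n)^{-1}\mathcal H(v_n^{(i-1)}),\qquad i=1,\dots,k,\\
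u_{n+1}&=v_n^{(k)}.
\end{aligned}\tag{1.3}
$$

The main result of Argyros and George [2, Theorem 2.1] gives an explicit convergence radius for (1.3), error estimates and a uniqueness region. Their proof writes each later substep as a Newton step plus a correction. This requires inverting the derivative at every intermediate point and tracking three constants. The textbook treatment [7, Section 5.4] also regards the substeps as perturbed Newton steps, and leaves the radius unspecified.

The proof below compares $\mathcal H$ with its linearization at $x_*$ instead. A single remainder bound then gives both uniqueness and an inequality that covers all substeps at once. No derivative is inverted at an intermediate point. One of the three constants disappears, and a second is needed only for the estimate in which it appears.

The underlying ideas are known. The closest work is that of Saxena and Jaiswal [9, Theorem 5.2], which follows that of Wang and Li [13] on Newton's method. They treat $k=2$ by adding and subtracting $\mathcal H'(x_*)$, with a separate integral estimate for each substep, and obtain the radius $1/(3L_0)$ in our notation. The uniqueness argument goes back to Wang [12]; see also [9, Theorem 4.1]. As I recall, the number $2/(5L_0)$ already occurs in Argyros's work on the modified Newton method (cf. [1]), and no novelty is claimed for it. The contribution here is to reduce the theorem of [2], for all $k$, to one such estimate, and to give a short proof of its semi-local companion.

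Section 2 treats local convergence and explains the corrections that the statement in [2] needs. Section 3 treats semi-local convergence and is independent of the local theorem. Examples are collected in Section 4.

## 2 Local convergence

Fix $L_0>0$, $L>0$ and $L_1\ge1$. The radius $s_1$ of [2] is the smallest positive root of

$$p(t)=(2L_0+L)L_0t^2-(4L_0+4L_0L_1+L)t+2, \tag{2.1}$$

and the rate used there is $\gamma=g(s_1)$, where

$$g(t)=\frac{Lt}{2(1-L_0t)}+\frac{2L_0L_1t}{(1-L_0t)^2}=1-\frac{p(t)}{2(1-L_0t)^2}. \tag{2.2}$$

We shall work instead with

$$h(t)=\frac{3L_0t}{2(1-L_0t)},\qquad \rho=\frac{2}{5L_0}. \tag{2.3}$$

The function $h$ increases from $0$ to $1$ on $[0,\rho]$. Since $p(0)=2$ and $p\big(\frac1{3L_0}\big)=\frac89-\frac{4L_1}{3}-\frac{2L}{9L_0}<0$, we have

$$s_1<\frac1{3L_0}<\rho,\qquad h(s_1)<\frac34<1=\gamma. \tag{2.4}$$

The conditions (A) are the following.

(a1) $\mathcal H:\Omega\to\mathcal Y$ is Fréchet differentiable, $x_*\in\Omega$ solves (1.1), and $\mathcal H'(x_*)$ has a bounded inverse.

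(a2) For all $x\in\Omega$,
$$\|\mathcal H'(x_*)^{-1}(\mathcal H'(x)-\mathcal H'(x_*))\|\le L_0\|x-x_*\|.$$

(a3) For all $x,y\in\Omega_0=\Omega\cap U(x_*,1/L_0)$,
$$\|\mathcal H'(x_*)^{-1}(\mathcal H'(y)-\mathcal H'(x))\|\le L\|y-x\|.$$

(a4) $\bar U(x_*,s_1)\subset\Omega$.

Only two standard facts are used. The first is the Banach lemma [6]: if $\|A-I\|\le a<1$, then $A$ is invertible and $\|A^{-1}\|\le1/(1-a)$. The second is the Taylor estimate: if $F$ is differentiable and $\|F'(z)-F'(x)\|\le M\|z-x\|$ for all $z$ on the segment from $x$ to $y$, then

$$\|F(y)-F(x)-F'(x)(y-x)\|\le\tfrac M2\|y-x\|^2. \tag{2.5}$$

This is the mean value inequality [5, (8.5.1)] for the map $\theta\mapsto F(x+\theta(y-x))-\theta F'(x)(y-x)$ on $[0,1]$, whose derivative has norm at most $M\theta\|y-x\|^2$.

**THEOREM 2.1** *Assume (a1) and (a2). Let $0<r\le\rho$ and $u_0\in U(x_*,r)\subset\Omega$. Then the iterates (1.3) are well defined, stay in $U(x_*,r)$ and converge to $x_*$. With $e_n=\|u_n-x_*\|$ and $c=h(e_0)<1$,*

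$$\|v_n^{(i)}-x_*\|\le h(e_n)^ie_n\le c^ie_n,\qquad i=1,\dots,k, \tag{2.6}$$

*and*

$$e_{n+1}\le c^{k(n+1)}e_0. \tag{2.7}$$

*If (a3) also holds, then*

$$\|v_n^{(1)}-x_*\|\le\frac{Le_n^2}{2(1-L_0e_n)}. \tag{2.8}$$

*Finally, with or without (a3), any other solution of (1.1) that is joined to $x_*$ by a segment in $\Omega$ lies at distance at least $2/L_0$ from $x_*$.*

**Proof.** Translate so that $x_*=0$, and put $F=\mathcal H'(0)^{-1}\mathcal H$. Then $F$ has the same zeros and iterates as $\mathcal H$, and $F(0)=0$, $F'(0)=I$. By (a2) and (2.5),

$$\|F(v)-v\|\le\tfrac{L_0}2\|v\|^2 \tag{2.9}$$

whenever the segment from $0$ to $v$ lies in $\Omega$. If $F(v)=0$ and $v\ne0$, this says that $\|v\|\ge2/L_0$, which is the last assertion.

Now let $\|v\|\le\|u\|<r$. By (a2) and the Banach lemma, $F'(u)$ is invertible and $\|F'(u)^{-1}\|\le1/(1-L_0\|u\|)$. Since

$$v-F'(u)^{-1}F(v)=F'(u)^{-1}\big[(F'(u)-I)v-(F(v)-v)\big],$$

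(a2) and (2.9) give

$$\|v-F'(u)^{-1}F(v)\|\le\frac{L_0\|u\|+\frac{L_0}2\|v\|}{1-L_0\|u\|}\,\|v\|\le h(\|u\|)\,\|v\|. \tag{2.10}$$

As $h(\|u\|)<1$, the new point again has norm at most $\|u\|$, so (2.10) can be applied repeatedly with the same $u$. Starting from $u=v=u_n$ with $e_n\le e_0$, we obtain (2.6), and in particular $e_{n+1}\le c^ke_n\le e_0$. Induction on $n$ shows that all iterates are defined, lie in the ball and satisfy (2.6) and (2.7). Hence they converge to $0$.

Lastly,

$$v_n^{(1)}=F'(u_n)^{-1}\big[F(0)-F(u_n)-F'(u_n)(0-u_n)\big].$$

Since $U(0,r)\subset\Omega_0$, condition (a3) allows $M=L$ in (2.5), and (2.8) follows. $\square$

The theorem of Argyros and George is the case $r=s_1$.

**COROLLARY 2.2** *Assume (a1)–(a4) and let $u_0\in U(x_*,s_1)$. Then $u_n\to x_*$, and*

$$\|v_n^{(1)}-x_*\|\le\frac{L\|u_n-x_*\|^2}{2(1-L_0\|u_0-x_*\|)},$$

$$\|v_n^{(i)}-x_*\|\le\gamma^i\|u_n-x_*\|,\qquad i=1,\dots,k,$$

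$$\|u_{n+1}-x_*\|\le\gamma^{k+n}\|u_0-x_*\|.$$

*These estimates remain true with $3/4$ in place of $\gamma$. Moreover, $x_*$ is the only solution in $U(x_*,2/L_0)$ that is joined to $x_*$ by a segment in $\Omega$. For convex $\Omega$, it is therefore the only solution in $\Omega\cap\bar U(x_*,s_3)$ for every $s_3$ with $s_1\le s_3<2/L_0$.*

**Proof.** By (2.4), Theorem 2.1 applies with $r=s_1$, and $c<3/4<\gamma$. It remains to note that $e_n\le e_0$ and $k(n+1)\ge k+n$. $\square$

**REMARK 2.3**

(a) Condition (a3) in [2] contains a second inequality, printed as $\|\mathcal H'(x_*)^{-1}\mathcal H'(x)\|\le L_1\|x-x_*\|$. At $x=x_*$ it reads $1\le0$, so the literal statement is vacuous. The intended right-hand side is evidently $L_1$; compare [2, Remark 2.2(a)]. Neither version is assumed here.

(b) Uniqueness is stated in [2] on $\Omega\cap\bar U(x_*,2/L_0)$. The argument there, however, uses a radius $s_3<2/L_0$ and integrates along the segment between two solutions. Corollary 2.2 makes both restrictions explicit. Example 4.3 shows that, once (a3) is repaired, the claim is false if either is omitted.

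(c) The proof in [2] deduces convergence from $\gamma<1$, but $\gamma=1$ by (2.2). A natural repair is to replace $\gamma$ by $g(e_0)$. Theorem 2.1 contains this stronger version too, because $L_1\ge1$ gives $c=h(e_0)\le\frac34g(e_0)$.

(d) On $[0,\rho]$ we have $h(t)\le t/\rho$. Thus (2.6) yields $e_{n+1}\le\rho^{-k}e_n^{k+1}$, and the order of convergence is at least $k+1$ even without (a3).

## 3 Semi-local convergence

We number all substeps consecutively. Put $x_{kn+i}=v_n^{(i)}$ and $\sigma(m)=k\lfloor m/k\rfloor$. Then (1.3) becomes

$$x_{m+1}=x_m-\mathcal H'(x_{\sigma(m)})^{-1}\mathcal H(x_m). \tag{3.1}$$

The two majorizing recurrences of [2] likewise merge into one. In the notation of that paper, the quantities below are $\eta=r_0^1$, $t_{kn+i}=r_n^i$, $t_{kn}=q_n$ and $t_*=q_*$.

**LEMMA 3.1** *Let $K_0,K,\eta>0$, and let $\delta$ be the unique solution in $(0,1)$ of*

$$2K_0\delta^{k+1}=K(2-\delta^k-\delta^{k-1}). \tag{3.2}$$

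*Suppose that $\delta<1-2K_0\eta$. Then the sequence given by $t_0=0$, $t_1=\eta$ and*

$$t_{m+1}-t_m=\frac{K(t_m+t_{m-1}-2t_{\sigma(m-1)})}{1-2K_0t_{\sigma(m)}}\,(t_m-t_{m-1}) \tag{3.3}$$

*is well defined and satisfies*

$$0<t_{m+1}-t_m\le\delta(t_m-t_{m-1})\le\delta^m\eta,\qquad m\ge1. \tag{3.4}$$

*Consequently it increases to a limit $t_*\le\eta/(1-\delta)<1/(2K_0)$.*

**Proof.** The left side of (3.2) minus the right side is strictly increasing on $[0,1]$ and changes sign, so $\delta$ is well defined. Put $R=\eta/(1-\delta)$, so that $2K_0R<1$.

Let $m\ge1$ and assume (3.4) for all smaller positive indices. Summation gives

$$0<t_j-t_i\le R(\delta^i-\delta^j),\qquad 0\le i<j\le m.$$

Let $a=\sigma(m-1)$. Since $a<m\le a+k$ and $\sigma(m)\le m$, we get, using (3.2),

$$0<K(t_m+t_{m-1}-2t_a)\le KR\delta^a(2-\delta^k-\delta^{k-1})=2K_0R\,\delta^{a+k+1}\le\delta^{a+k+1}$$

and

$$1-2K_0t_{\sigma(m)}\ge1-2K_0R(1-\delta^{a+k})\ge\delta^{a+k}.$$

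The fraction in (3.3) therefore lies in $(0,\delta]$, which proves (3.4). Summing (3.4) gives $t_*\le R$. $\square$

A divided difference of $\mathcal H$ is a map $[\cdot,\cdot\,;\mathcal H]:\Omega\times\Omega\to\mathcal L(\mathcal X,\mathcal Y)$ with $[x,y;\mathcal H](x-y)=\mathcal H(x)-\mathcal H(y)$.

**THEOREM 3.2** *Let $\mathcal H:\Omega\to\mathcal Y$ be Fréchet differentiable and have a divided difference. Let $x_0=u_0\in\Omega$ be such that $\mathcal H'(x_0)$ has a bounded inverse and $\|\mathcal H'(x_0)^{-1}\mathcal H(x_0)\|\le\eta$. Suppose that*

$$\|\mathcal H'(x_0)^{-1}([x,y;\mathcal H]-\mathcal H'(x_0))\|\le K_0(\|x-x_0\|+\|y-x_0\|), \tag{3.5}$$

$$\|\mathcal H'(x_0)^{-1}([x,y;\mathcal H]-[z,w;\mathcal H])\|\le K(\|x-z\|+\|y-w\|) \tag{3.6}$$

*for all $x,y,z,w\in\Omega_2=\Omega\cap U(x_0,\frac1{2K_0})$. Assume also the hypotheses of Lemma 3.1 and $\bar U(x_0,t_*)\subset\Omega$. Then the iterates (1.3) are well defined, stay in $U(x_0,t_*)$ and converge to a solution $u_*$ of (1.1), with*

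$$\|u_*-u_n\|\le t_*-t_{kn}. \tag{3.7}$$

*There is no other solution in $\bar U(x_0,t_*)$.*

**Proof.** Replacing $\mathcal H$ by $\mathcal H'(x_0)^{-1}\mathcal H$, assume that $\mathcal H'(x_0)=I$. The open set $\Omega_2$ contains $\bar U(x_0,t_*)$. On $\Omega_2$ we have $[x,x;\mathcal H]=\mathcal H'(x)$, because (3.6) gives

$$\|\mathcal H(y)-\mathcal H(x)-[x,x;\mathcal H](y-x)\|\le K\|y-x\|^2.$$

We show by induction that $\|x_{j+1}-x_j\|\le t_{j+1}-t_j$. This holds for $j=0$. Suppose it holds for all $j<m$. Then $\|x_j-x_i\|\le t_j-t_i$ for $i\le j\le m$, so $x_0,\dots,x_m\in U(x_0,t_*)$. By (3.5) and the Banach lemma, $\mathcal H'(x_{\sigma(m)})$ is invertible and

$$\|\mathcal H'(x_{\sigma(m)})^{-1}\|\le\frac1{1-2K_0t_{\sigma(m)}}. \tag{3.8}$$

With $a=\sigma(m-1)$, formula (3.1) gives

$$\mathcal H(x_m)=\big([x_m,x_{m-1};\mathcal H]-[x_a,x_a;\mathcal H]\big)(x_m-x_{m-1}),$$

so by (3.6)

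$$\|\mathcal H(x_m)\|\le K(t_m+t_{m-1}-2t_a)(t_m-t_{m-1}). \tag{3.9}$$

Multiplying (3.8) by (3.9) completes the induction.

Hence $\{x_m\}$ is a Cauchy sequence, and its limit $u_*\in\bar U(x_0,t_*)$ satisfies (3.7). Letting $m\to\infty$ in (3.9) gives $\mathcal H(u_*)=0$. If $y\in\bar U(x_0,t_*)$ is also a solution, then by (3.5)

$$\|y-u_*\|=\|(I-[y,u_*;\mathcal H])(y-u_*)\|\le2K_0t_*\|y-u_*\|.$$

Since $2K_0t_*<1$, this forces $y=u_*$. $\square$

**REMARK 3.3**

(a) Lemma 3.1 and Theorem 3.2 of [2] assume in addition that $0<K(q_1+r_0^{k-1})/(1-2K_0q_1)\le\delta$. This is the case $m=k$ of (3.4), so it follows from their other criterion, $\delta<1-2K_0\eta$.

(b) The bound printed in [2] as $q_*-v_n$ is read here as $q_*-q_n$. The inclusion $\bar U(x_0,t_*)\subset\Omega$ is not stated there, but it cannot be dropped. Indeed, $\mathcal H(x)=x$ on $\Omega=(0,\infty)$, with $x_0=\eta$ small, satisfies all the other hypotheses and has no zero.

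(c) The passage from the lemma to the theorem is Kantorovich's majorant argument [6], and comparison with a geometric series is familiar from [4]. For both proofs, [2] refers to earlier work, apparently [8], which I have not consulted.

## 4 Numerical examples

The first example compares the radii. The other two show the limits of Theorem 2.1.

**EXAMPLE 4.1** As in [2, Example 4.1], take $\mathbb R^3$ with the maximum norm, $\Omega=U(0,1)$, $x_*=0$ and

$$\mathcal H(x)=\Big(e^{x_1}-1,\ \tfrac{e-1}2x_2^2+x_2,\ x_3\Big)^T.$$

Condition (a2) holds with $L_0=e-1$. Theorem 2.1 gives the radius $\rho\approx0.2328$ for every $k$, compared with $s_1\approx0.0997$ in [2].

**EXAMPLE 4.2** Let $\Omega=\mathbb R$. For an integer $m\ge1$ put $\tau=\frac{2(m+2)}{5m+6}$ and

$$\mathcal H(x)=\int_0^x\Big(1+|s|-2|s|\big(\min\{1,|s|/\tau\}\big)^m\Big)\,ds.$$

Then $|\mathcal H'(x)-1|\le|x|$, so (a1) and (a2) hold with $x_*=0$ and $L_0=1$. The function $\mathcal H$ is odd, and

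$$\mathcal H'(\pm\tau)=1-\tau,\qquad\mathcal H(\tau)=\tau+\frac{\tau^2}2-\frac{2\tau^2}{m+2}=2\tau(1-\tau).$$

Starting from $u_0=\tau$, every substep sends $\pm\tau$ to $\mp\tau$, so the iterates do not approach $0$. Since $\tau\to2/5$ as $m\to\infty$, the constant $2/5$ in $\rho$ cannot be increased under (a1) and (a2), for any $k$.

**EXAMPLE 4.3** Take $x_*=0$, $L_0=L=1$ and $L_1=2$. Both of the following functions satisfy (a1)–(a4), as well as $|\mathcal H'|\le L_1$ on $\Omega_0$.

(i) The function $\mathcal H(x)=x-x^2/2$ on $\mathbb R$ has a second zero at distance exactly $2/L_0$. So the uniqueness ball cannot be taken closed.

(ii) On $\Omega=(-\frac12,\frac12)\cup(\frac12,\frac32)$, let $\mathcal H(x)=x$ on the first interval and $\mathcal H(x)=x-1$ on the second. There is a second zero at distance $1<2/L_0$. So the segment condition cannot be omitted.

## 5 Conclusion

The local convergence of method (1.3) follows from the remainder bound (2.9) and its consequence (2.10). This recovers the convergence statement and the error estimates of [2], with a smaller rate and, where the domain allows, a larger radius. The same remainder bound gives the uniqueness clause in its corrected form. In the semi-local case, consecutive numbering of the substeps reduces the majorizing lemma to two inequalities and shows that one of its criteria is redundant.
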